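\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{conjecture}{Conjecture}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\title{Depth and the Curse of Dimensionality in the Deep Ritz Method for Neumann and Robin Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how deep a tanh network of polynomial size must be to solve a Neumann or Robin problem on a high-dimensional convex polytope. We first show that deep networks suffice whenever the data are Lipschitz and efficiently computable. With deep subnetworks, the deep Ritz method (DRM) trained by projected gradient descent has $H^1$ error $\mathrm{poly}(d)\,n^{-c}$ on $n$ samples, where $c$ does not depend on the dimension $d$. Nothing is assumed about the solution. We then construct polytopes on which the equation $-\Delta u+u=f$, with $f$ a quadratic monomial, requires depth exactly of order $\log\log d$. The lower bound assumes the one-versus-two-cycle conjecture of parallel computation, and it holds for any number of subnetworks and any training algorithm. In the uniform norm we obtain equivalences: bounded depth suffices if and only if $\mathsf P\subseteq\mathsf{TC}^0$, and polylogarithmic depth suffices if and only if $\mathsf P\subseteq\mathsf{NC}$, both circuit classes being nonuniform.
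\end{abstract}

\section{Introduction}

Neural networks are attractive for partial differential equations mainly because they can be used where the dimension rules out a mesh. The deep Ritz method \cite{EY} minimizes a sampled energy over a class of networks, and its error has three sources: approximation, generalization and optimization.

Jiao, Lai and Wang \cite{JLW} analyze all three for sums of three-layer tanh networks trained by projected gradient descent (PGD). For Neumann and Robin problems on convex domains their rate is $n^{-1/(288d^3+4)}$. They close by suggesting that deep networks may admit better bounds. Deeper subnetworks are treated in \cite{JLWYZ}, again with an exponent that degenerates with $d$. Under Sobolev regularity alone, some degeneration is unavoidable \cite{LCLYB}.

In applications, however, the domain and the coefficients have short descriptions. The question is then whether the solution has one too, and at what depth. E and Wojtowytsch \cite{EW} propose comparing the depth of the solution with that of the data as a main task of high-dimensional regularity theory. Chen, Lu and Lu \cite{CLL} ask for depth separations among solutions of PDEs. We address these questions for the equations of \cite{JLW}.

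\subsection{Main Results}

Norms are taken with respect to the uniform probability measure on the domain. The formal statements are Theorems \ref{thm:upper}--\ref{thm:rate}.

\begin{theorem}[informal version]
Consider Neumann and Robin problems on convex polytopes in $\R^d$ whose geometry and data are of size polynomial in $d$.
\begin{enumerate}[label=(\arabic*)]
\item Deep tanh networks of size $\mathrm{poly}(d/\epsilon)$ approximate every solution to accuracy $\epsilon$ in $H^1$. The DRM with such subnetworks, trained by PGD, has error $\mathrm{poly}(d)\,n^{-c}$.
\item There are explicit polytopes on which the solution of $-\Delta u+u=\mathrm{const}\cdot x_1x_2$ is approximated to accuracy $d^{-2}$ in $H^1$ by networks of polynomial size and depth $O(\log\log d)$. Under the one-versus-two-cycle conjecture, this is impossible at depth $o(\log\log d)$, even in $L^2$.
\item For homogeneous Neumann problems $-\Delta u+u=f$ with linear $f$, uniform approximation by networks of polynomial size is possible at bounded depth if and only if $\mathsf P\subseteq\mathsf{TC}^0$, and at polylogarithmic depth if and only if $\mathsf P\subseteq\mathsf{NC}$.
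\end{enumerate}
\end{theorem}

\subsection{Our Contributions}

\begin{enumerate}
\item We show that a reflecting boundary by itself can force unbounded depth. In our examples the coefficients are constant, the source has degree at most two, and the domain is convex. Assuming the conjecture, no fixed depth gives a DRM bound that is polynomial in the dimension with polynomial parameter constraints, whereas deep subnetworks do. This is a precise form of the advantage anticipated in \cite{JLW}.
\item We remove the curse of dimensionality from the approximation and generalization errors for Neumann and Robin problems on general convex polytopes. We know of no earlier result of this kind beyond special domains such as the cube.
\item We show that a complexity hypothesis cannot be avoided. If $\mathsf P\subseteq\mathsf{TC}^0$, which has not been excluded, then bounded depth suffices in both norms. In the uniform norm the failure of this inclusion is exactly what is needed.
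\end{enumerate}

\subsection{Related Works}

Two-layer networks are analyzed for Barron data on the cube in \cite{LLW,CH} and on $\R^d$ in \cite{CLL}. The papers \cite{EW,Woj} exhibit solutions of boundary value problems that lie outside Barron or multilayer spaces because of a local singularity. Those examples concern exact representation and do not exclude efficient approximation. For Dirichlet problems, deep networks of polynomial size are built from the walk on spheres in \cite{GH,Bez,KK}. Our upper bound also starts from a stochastic representation, and it uses the analysis of projected random walks in \cite{Tan,BEL}.

Unconditional depth separations such as \cite{ES,Saf} concern targets designed for the purpose. The link between networks and threshold circuits, and the barrier it creates for lower bounds, appear in \cite{MSS,VRPS}. The cycle conjecture \cite{RVW,GKU} was used in \cite{SHT} to bound the depth of transformers on a pointer-following task. We embed such a task in the Neumann Laplacian of a convex body.

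Several ingredients are borrowed: averaging over thin directions \cite{HR}, random relabeling of permutations \cite{Kil}, fixing random choices in a circuit \cite{Adl}, and the interactive proofs of \cite{GKR}. The optimization argument is that of \cite{DK,JLW}.

\subsection{Organization of This Paper}

Section 2 fixes the setting and Section 3 collects tools. Section 4 bounds the approximation error of deep networks. Sections 5 and 6 treat limited depth, in the energy norm and in the uniform norm. Section 7 estimates the generalization and optimization errors, Section 8 gives the convergence rate, and Section 9 concludes.

\section{Deep Ritz Method}

On a bounded open convex set $\Omega\subset\R^d$ with outer normal $\nu$ we consider
\begin{equation}\label{pde}
-\Delta u+wu=f\ \text{ in }\Omega,\qquad \partial_\nu u+\alpha u=g\ \text{ on }\partial\Omega.
\end{equation}
This is the Neumann problem for $\alpha=0$ and the Robin problem for $\alpha>0$. The Robin parameter of \cite{JLW} is $\beta=1/\alpha$.

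Volumes in high dimension are often exponentially large or small, so we normalize. Let $\mu$ be the uniform probability measure on $\Omega$, and put
\[
\langle v,v'\rangle=\int vv'\,d\mu,\qquad \langle v,v'\rangle_\partial=\frac1{|\Omega|}\int_{\partial\Omega}vv'.
\]
The corresponding norms are $\|\cdot\|$ and $\|\cdot\|_\partial$, and $\|v\|_{H^1}^2=\|v\|^2+\|\nabla v\|^2$. The weak solution $u$ minimizes $\LL(v)=\frac12a(v,v)-\ell(v)$, where
\[
a(v,v')=\langle\nabla v,\nabla v'\rangle+\langle wv,v'\rangle+\alpha\langle v,v'\rangle_\partial,\qquad
\ell(v)=\langle f,v\rangle+\langle g,v\rangle_\partial .
\]
Monte Carlo quadrature with $n$ independent uniform points in $\Omega$ and $n$ on $\partial\Omega$ gives $\widehat a$, $\widehat\ell$ and the discrete loss $\widehat\LL$.

\begin{definition}\label{def:adm}
Problem \eqref{pde} is admissible of size $Q\ge2$ if the following hold.
\begin{enumerate}[label=(\roman*)]
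\item $\Omega\subset[-Q,Q]^d$ is a polytope with at most $Q$ facets that contains a ball of radius $1/Q$, and $d\le Q$.
\item $0\le\alpha\le Q$, the functions $f,g,w:\overline\Omega\to[-Q,Q]$ are $Q$-Lipschitz, and $w\ge1/Q$.
\item For each $\epsilon\in(0,1)$, a Boolean circuit of size $(Q/\epsilon)^{C_0}$ computes $f,g,w$ to accuracy $\epsilon$ from the leading binary digits of $x\in\overline\Omega$.
\end{enumerate}
\end{definition}

Here $C_0$ is any fixed, sufficiently large constant. Condition (iii) covers quadratic polynomials. By Lemma \ref{lem:tocircuit} it also covers data that tanh networks of polynomial size approximate uniformly. The letters $C,c$ denote positive constants that may change from line to line and, unless stated otherwise, depend only on $C_0$.

A network of depth $L$ is a composition of $L$ affine maps, with $\tanh$ applied coordinatewise between them. The networks of \cite{JLW} have $L=3$. We write $\NN(L,S,B)$ for the networks of depth at most $L$ that have at most $S$ neurons, inputs included, and all parameters in $[-B,B]$. Our upper bounds use $B=S$, while our lower bounds allow $B=2^S$.

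\section{Preliminaries}

\subsection{Convex Domains}

Take an admissible problem and place the origin at the center of the inner ball. Then $\Omega=\{\rho<1\}$, where $\rho(x)=\max_jc_j\cdot x$ and $|c_j|\le Q$.

\begin{lemma}\label{lem:div}
For every integer $\lambda\ge0$ and every $\phi\in W^{1,1}(\Omega)$,
\[
\int_{\partial\Omega}\phi=\int_\Omega|\nabla\rho|\,\rho^\lambda\big((d+\lambda)\phi+x\cdot\nabla\phi\big).
\]
\end{lemma}
\begin{proof}
On the cone over the $j$th facet, apply the divergence theorem to $|c_j|\rho^\lambda\phi\,x$. This field is tangent to the lateral faces and has normal component $\phi$ on the facet. Use $x\cdot\nabla\rho=\rho$ and sum over $j$.
\end{proof}

The case $\lambda=0$ gives
\begin{equation}\label{trace}
|\partial\Omega|\le Q^2|\Omega|,\qquad \|v\|_\partial^2\le Q^C\|v\|\,\|v\|_{H^1}.
\end{equation}
It follows that $\|u\|_{H^1}\le Q^C$. Since $\LL(v)-\LL(u)=\frac12a(v-u,v-u)$, we also have
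\begin{equation}\label{energy}
\frac1{2Q}\|v-u\|_{H^1}^2\le\LL(v)-\LL(u)\le Q^C\|v-u\|_{H^1}^2 .
\end{equation}

\begin{lemma}\label{lem:robin}
Let the bounded convex domain $\Omega$ contain the ball $B(x_0,r)$. Let $u_\alpha$ solve \eqref{pde} with $w=1$, $g=0$ and $|f|\le1$. Then
\[
|u_\alpha|\le1,\qquad |u_\alpha-u_0|\le\frac{\alpha}{2r}\big(\mathrm{diam}(\Omega)^2+2d\big).
\]
\end{lemma}
\begin{proof}
Testing with $(\pm u_\alpha-1)_+$ gives the first bound. The difference $v=u_0-u_\alpha$ satisfies $-\Delta v+v=0$ and $\partial_\nu v=\alpha u_\alpha$ weakly. The function $\psi=\frac\alpha{2r}(|x-x_0|^2+2d)$ satisfies $-\Delta\psi+\psi\ge0$, and $\partial_\nu\psi\ge\alpha$ by convexity. Testing with $(\pm v-\psi)_+$ gives $|v|\le\psi$.
\end{proof}

Both lower bounds use domains that are thin in some directions. For a bounded open convex set $K$ of points $(y,z)$, write $K_z=\{y:(y,z)\in K\}$ for its fibers. For $f=f(y)$ and $M\ge1$, put
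\begin{equation}\label{fiber}
\Phi(z)=\frac1{|K_z|}\int_{K_z}f(y)\,dy,\qquad K^M=\{(y/M,Mz):(y,z)\in K\}.
\end{equation}
We identify functions on $K$ and on $K^M$ through this change of variables. Differential operators always refer to the coordinates of $K^M$.

\begin{lemma}\label{lem:thin}
Let $K\subset\R^d$ have diameter at most $D$, and let $f$ be $2$-Lipschitz in $y$ with $|f|\le1$. Let $u$ solve $-\Delta u+u=f$ in $K^M$ with $\partial_\nu u=0$. Suppose that $K_{z'}\neq\emptyset$ whenever $|z'-z|\le\gamma$, where $0<\gamma\le1$. Then for all $y\in K_z$,
\[
|u(y/M,Mz)-\Phi(z)|\le\frac{6\sqrt d\,(d+D)}{\gamma M}.
\]
\end{lemma}
\begin{proof}
We first show that for every nonempty fiber $K_{z'}$,
\begin{equation}\label{philip}
|\Phi(z')-\Phi(z)|\le(4d+2D)\,s,\qquad s=|z'-z|/\gamma .
\end{equation}
We may assume $0<s<1$. Write $z'=(1-s)z+sz''$ with $|z''-z|=\gamma$, and pick $y''\in K_{z''}$. By convexity, $A=(1-s)K_z+sy''$ lies in $K_{z'}$. Extending the segment beyond $z$ instead shows that $|K_z|\ge(1-s)^d|K_{z'}|$. Hence $|A|\ge(1-2ds)|K_{z'}|$. The mean of $f$ over $A$ is therefore within $4ds$ of $\Phi(z')$. It is also within $2sD$ of $\Phi(z)$, which proves \eqref{philip}.

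Now suppose that $\partial K$ is smooth. Let $p_t$ be the Neumann heat kernel of $K^M$ with pole $x=(y/M,Mz)$, so that $u(x)=\int_0^\infty e^{-t}\int p_tf\,dt$. On a smooth convex domain, the Li--Yau inequality \cite[Theorem 1.1]{LY} states that
\[
\frac{|\nabla p_t|^2}{p_t}-\partial_tp_t\le\frac d{2t}\,p_t .
\]
Integration and the Cauchy--Schwarz inequality give $\int|\nabla p_t|\le\sqrt{d/(2t)}$.

On a convex set of diameter $\delta$, every $v$ of mean zero satisfies $\int|v|\le\frac\delta2\int|\nabla v|$ \cite{AD}. Apply this on each fiber of $K^M$ to $p_t-\bar p_t$, where $\bar p_t$ is the fiber mean. We obtain
\[
\Big|\int p_t(f-\Phi)\Big|=\Big|\int(p_t-\bar p_t)f\Big|\le\frac D{2M}\sqrt{\frac d{2t}} .
\]
Next, $(x'-x)\cdot\nu\ge0$ at every boundary point $x'$, so $\frac d{dt}\int p_t(x')|x'-x|^2dx'\le2d$. Together with \eqref{philip} this gives
\[
\Big|\int p_t\Phi-\Phi(z)\Big|\le\frac{(4d+2D)\sqrt{2dt}}{\gamma M}.
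\]
Integrating both bounds against $e^{-t}$ proves the lemma in the smooth case.

In general, exhaust $K$ by increasing smooth convex domains. Their solutions are bounded by $1$ and have bounded energy. Any weak limit of the solutions and their gradients, extended by zero, satisfies the weak formulation on $K^M$. The limit is therefore $u$, and interior estimates make the convergence locally uniform. The fiber means converge as well, so the bound passes to the limit.
\end{proof}

\subsection{Circuits and Networks}

A threshold circuit has gates $\one\{\sum_i\pm b_i>\theta\}$ with half-integer $\theta$ and unbounded fan-in. Its size is its number of wires. The classes $\mathsf{TC}^0$ and $\mathsf{NC}$ consist of the languages that have such circuits of polynomial size and, respectively, constant or polylogarithmic depth. Both are nonuniform throughout.

\begin{conjecture}[one versus two cycles]\label{conj}
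For each $p$ there is $c>0$ such that, for all large even $N$, no threshold circuit of size $N^p$ and depth $c\log N$ distinguishes a cycle on $N$ vertices from two disjoint cycles on $N/2$ vertices each, given the adjacency matrix.
\end{conjecture}

The conjecture is usually made for massively parallel computation \cite{RVW,GKU}. The form stated in \cite{SHT} allows polynomially many machines with memory $N^\delta$. It implies Conjecture \ref{conj}, because such machines evaluate one layer of a polynomial-size circuit in a bounded number of rounds.

The next two lemmas follow the simulations in \cite{MSS,VRPS}. In the second we add a bound on the Lipschitz constant, which the $H^1$ estimates require.

\begin{lemma}\label{lem:tocircuit}
Let $F\in\NN(L,S,2^S)$. A threshold circuit of depth $CL$ and size $S^C$ computes $F(x)$ to accuracy $2^{-S}$ from the leading digits of $x\in[-2^S,2^S]^d$.
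\end{lemma}
\begin{proof}
Each layer is $4^S$-Lipschitz in the maximum norm, and there are at most $S$ layers. Arithmetic with $b=O(S^2)$ digits is therefore enough. Iterated sums, iterated products and quotients of integers have threshold circuits of constant depth and polynomial size \cite{HAB}. To obtain $b$ digits of $\tanh t$, return the sign of $t$ if $|t|>b$. Otherwise use a Taylor polynomial of degree $O(b)$ for $e^{2t}$ and one division.
\end{proof}

A \emph{comparison circuit} of size $S\ge\max\{d,2\}$ on $\R^d$ is a threshold circuit of size at most $S$ whose inputs are bits $\one\{x_i>t\}$ with $|t|\le S$. Its output is a linear combination $H=\sum_j\beta_jb_j$ of gate values with $\sum_j|\beta_j|\le S$.

\begin{lemma}\label{lem:tonet}
Let $H$ be computed by a comparison circuit of size $S$ and depth $D\le S$. Let $0<\gamma<1$ and $S'=(S/\gamma)^C$. There is an $S'$-Lipschitz network $F\in\NN(D+3,S',S')$ with $|F|\le S$ such that $|F(x)-H(x)|\le\gamma$ whenever $|x_i-t|\ge3\gamma$ for all comparisons $(i,t)$.
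\end{lemma}
\begin{proof}
Insert copy gates so that the circuit is layered and its outputs lie in the last layer. The function $\varsigma=(1+\tanh)/2$ satisfies $|\varsigma(t)-\one\{t>0\}|\le e^{-2|t|}$ and $\varsigma'(t)\le2e^{-2|t|}$. Let $\Lambda$ be a large power of $S/\gamma$. Replace each input by $\varsigma(\Lambda(x_i-t)/\gamma)$ and each gate by $\varsigma(4\Lambda(\sum\pm b_i-\theta))$. Denote the new outputs by $\widetilde b_j$.

Call $x$ safe if $|x_i-t|\ge\gamma$ for all comparisons. At a safe point, induction on the layer shows that each argument of $\varsigma$ has the correct sign and modulus at least $\Lambda$. Each unit is then within $e^{-2\Lambda}$ of its Boolean value and has gradient at most $1$. At an arbitrary point the gradients are at most $(4\Lambda S)^D\Lambda/\gamma$.

To switch the output off at unsafe points, put
\[
Z_0(x)=\sum_{(i,t)}\Big[\varsigma\Big(\Lambda\frac{x_i-t+2\gamma}\gamma\Big)-\varsigma\Big(\Lambda\frac{x_i-t-2\gamma}\gamma\Big)\Big],\qquad Z_{l+1}=\tanh Z_l .
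\]
Then $0\le Z_D\le Z_0$ and $|\nabla Z_D|\le S\Lambda/\gamma$. At an unsafe point $Z_0\ge1/2$, and $\tanh t\ge t/(1+t)$ gives $Z_D\ge1/(D+2)$. Define
\[
F=\sum_j\beta_j\,\varsigma\big(4\Lambda(\widetilde b_j-\tfrac12-(D+2)Z_D)\big).
\]
At safe points $|\nabla F|$ is polynomially bounded. At unsafe points each outer argument is at most $-2\Lambda$. The resulting factor $e^{-4\Lambda}$ outweighs $(4\Lambda S)^D$, because $D\le S$. Finally, if $|x_i-t|\ge3\gamma$ for all comparisons, then $Z_0\le Se^{-2\Lambda}$, and so $|F-H|\le Se^{-2\Lambda}\le\gamma$.
\end{proof}

We also use Maurey's sampling argument, as in \cite{Bar}. If a random element of a Hilbert space has norm at most $B$, then some average of $J$ of its values lies within $B/\sqrt J$ of its mean.

\section{Approximation Error of Deep Networks}

We begin with the homogeneous Neumann problem. Let $\Pi$ be the Euclidean projection onto $\overline\Omega$.

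\begin{proposition}\label{prop:unif}
Consider an admissible problem with $\alpha=0$ and $g=0$. Let $0<\epsilon<1$ and $S=(Q/\epsilon)^C$. There is an $S$-Lipschitz network $F\in\NN(S,S,S)$ with $\sup_\Omega|F-u|\le\epsilon$. Its depth can be taken to be $C$ if $\mathsf P\subseteq\mathsf{TC}^0$, and $\log^CS$ if $\mathsf P\subseteq\mathsf{NC}$.
\end{proposition}
\begin{proof}
It is enough to reach accuracy $C\epsilon$.

\emph{Step 1: reflected paths.} We use the following facts from \cite[Section 2]{Tan}. A continuous or piecewise constant path $\omega$ starting in $\overline\Omega$ has a unique reflection $X=\omega+k$ in $\overline\Omega$. Here $k$ has finite variation $|k|_t$ and moves only along inner normals at $X$. For a piecewise constant path, $X$ is obtained by adding each increment and applying $\Pi$. Two reflected paths satisfy
\begin{equation}\label{tanaka}
|X_t-X_t'|^2\le|\omega_t-\omega'_t|^2+2\int_0^t(\omega_t-\omega'_t-\omega_s+\omega'_s)\cdot(dk_s-dk'_s).
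\end{equation}
Take $\omega=x+B$, where $B$ is Brownian motion with generator $\Delta$. Then $X$ is the diffusion of the Neumann Laplacian \cite{BH}, and the Feynman--Kac formula reads
\[
u(x)=\E\Psi_\infty(X),\qquad \Psi_T(X)=\int_0^Te^{-\int_0^tw(X_s)ds}f(X_t)\,dt .
\]
We have $|\Psi_T|\le Q^2$ and $|\Psi_\infty-\Psi_T|\le Q^2e^{-T/Q}$. Moreover $\Psi_T$ is $2Q^4$-Lipschitz in the supremum norm of paths. Applying \eqref{tanaka} with constant $\omega-\omega'$ shows that $u$ is $2Q^4$-Lipschitz. Fix $T=Q\log(Q^2/\epsilon)$.

\emph{Step 2: time discretization.} Let $\omega'_t=\omega_{h\lfloor t/h\rfloor}$ with $h\le1$, and let $x_0$ be the center of the inner ball. Convexity gives $(X-x_0)\cdot dk\le-Q^{-1}d|k|$. It\^o's formula for $|X-x_0|^2$ then yields
\[
2Q^{-1}\E|k|_T\le\mathrm{diam}(\Omega)^2+2dT .
\]
The same bound holds for $k'$, because $|v-x_0|^2\ge|\Pi v-x_0|^2+2Q^{-1}|v-\Pi v|$ for all $v\in\R^d$.

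Put $\delta=\sup_{t\le T}|\omega_t-\omega'_t|$, so that $\E\delta^4\le Cd^2Th$. By \eqref{tanaka} and the Cauchy--Schwarz inequality,
\[
\E\sup_{t\le T}|X_t-X'_t|\le\E\delta+2\big(\E\delta\;\E(|k|_T+|k'|_T)\big)^{1/2}\le(QT)^Ch^{1/8}.
\]
Thus $h=(\epsilon/Q)^C$ gives $|\E\Psi_T(X')-u(x)|\le2\epsilon$ for every $x\in\overline\Omega$.

\emph{Step 3: a circuit.} Take a grid of mesh $(\epsilon/Q)^C$ in $[-2Q,2Q]^d$. The logarithm of its cardinality is polynomial in $Q/\epsilon$. By Hoeffding's inequality and a union bound, we can fix $(Q/\epsilon)^C$ Brownian paths with polynomially bounded increments that serve all grid points at once. That is, for each grid point $x$, the average of $\Psi_T(X')$ over these paths started at $\Pi x$ is within $3\epsilon$ of $u(\Pi x)$.

This average can be computed to accuracy $\epsilon$ by a circuit of polynomial size. Replace $\overline\Omega$ by an inner rational polytope at Hausdorff distance $\delta'$, with projection $\Pi'$. Then
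\[
|\Pi'v-\Pi v|^2\le|v-\Pi'v|^2-|v-\Pi v|^2\le\delta'(2|v-\Pi v|+\delta').
\]
Computing $\Pi'$ is a convex quadratic program, which takes polynomial time \cite{KTK}. Round its argument at each step. Since $\Pi$ is $1$-Lipschitz, the errors of successive steps only add up. The data are evaluated by Definition \ref{def:adm}(iii).

Comparisons locate a grid point next to any given $x$. We obtain a comparison circuit of size $S_0=(Q/\epsilon)^C$ whose output satisfies $|H-u\circ\Pi|\le5\epsilon$ on $[-2Q,2Q]^d$. Evaluating a circuit on an input is a problem in $\mathsf P$. Under the two inclusions in the statement, we may therefore assume that the depth is constant or polylogarithmic, respectively.

\emph{Step 4: a network.} Let $F_0$ be given by Lemma \ref{lem:tonet}, and put
\[
F(x)=\frac1J\sum_{j=1}^JF_0\big(x+7\gamma j(1,\dots,1)\big).
\]
For each comparison, at most one of the $J$ points comes within $3\gamma$ of the threshold. If $7\gamma J\le1$, then on $\Omega$
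\[
|F-u|\le5\epsilon+\gamma+14Q^4\sqrt d\,\gamma J+S_0(S_0+Q^2)/J .
\]
Choose first $J$ and then $1/\gamma$ to be large powers of $Q/\epsilon$.
\end{proof}

Next we move the boundary terms into the interior.

\begin{lemma}\label{lem:reduce}
For every admissible problem and $0<\epsilon<1$, there is a problem on the same domain with $\alpha=0$ and $g=0$ whose solution is within $\epsilon$ of $u$ in $H^1$. It is admissible of size $(Q/\epsilon)^C$, with a larger constant in place of $C_0$.
\end{lemma}
\begin{proof}
Let $\lambda\ge1$, $\chi=|\nabla\rho|\rho^\lambda\le Q$ and $\kappa_1=(d+\lambda)\chi$. Lemma \ref{lem:div} with $\phi=v^2$, together with \eqref{trace}, gives $\|\chi v\|^2\le Q^C\lambda^{-1}\|v\|_{H^1}^2$. Lemma \ref{lem:div} with $\phi=\psi v$ then gives
\begin{equation}\label{layer}
|\langle\psi,v\rangle_\partial-\langle\kappa_1\psi,v\rangle|\le Q^C\lambda^{-1/2}\|\psi\|_{H^1}\|v\|_{H^1}.
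\end{equation}
Let $u_1$ solve the homogeneous Neumann problem with potential $w+\alpha\kappa_1$ and source $f+g\kappa_1$. Let $a_1$ be its bilinear form. For $\psi=g-\alpha u$ we have
\[
a_1(u-u_1,v)=\langle\psi,v\rangle_\partial-\langle\kappa_1\psi,v\rangle .
\]
Hence $\|u-u_1\|_{H^1}\le Q^C\lambda^{-1/2}$ by \eqref{layer}.

The factor $|\nabla\rho|$ is discontinuous. We replace it by the Lipschitz function
\[
\zeta(x)=\max_j\big\{|c_j|-\lambda'(\rho(x)-c_j\cdot x)\big\},
\]
and put $\kappa_2=(d+\lambda)\zeta\rho^\lambda$. We have $|\nabla\rho|\le\zeta\le Q$. If $\rho(x)=c_i\cdot x$ and $\zeta(x)>|c_i|$, then $0\le(c_i-c_j)\cdot x<|c_i-c_j|/\lambda'$ for some $j$. So $\kappa_1=\kappa_2$ almost everywhere outside $Q^2$ slabs of width $1/\lambda'$. A hyperplane section of $\Omega$ has area at most $|\partial\Omega|$, so by \eqref{trace} these slabs have $\mu$-measure at most $Q^4/\lambda'$.

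Define $u_2$ like $u_1$, with $\kappa_2$ in place of $\kappa_1$. The maximum principle gives $|u_2|\le Q^C\lambda$, and
\[
a_1(u_2-u_1,v)=\langle(\kappa_2-\kappa_1)(g-\alpha u_2),v\rangle .
\]
Thus $\|u_2-u_1\|_{H^1}\le Q^C\lambda^2/\sqrt{\lambda'}$. Choose first $\lambda$ and then $\lambda'$ to be large powers of $Q/\epsilon$. The function $\kappa_2$ is nonnegative, polynomially bounded and Lipschitz, and given by a formula of polynomial size. The problem for $u_2$ is therefore admissible.
\end{proof}

\begin{theorem}\label{thm:upper}
For every admissible problem and $0<\epsilon<1$, with $S=(Q/\epsilon)^C$, there is $F\in\NN(S,S,S)$ such that
\[
\|F-u\|_{H^1}\le\epsilon,\qquad \|F\|_{W^{1,\infty}(\Omega)}\le S .
\]
If $\mathsf P\subseteq\mathsf{TC}^0$, the depth can be taken to be a constant.
\end{theorem}
\begin{proof}
For any $\delta\in(0,1)$, Lemma \ref{lem:reduce} and Proposition \ref{prop:unif} give a network $F_0$ with $\|F_0-u\|\le\delta$. Its size and its $W^{1,\infty}$ norm are at most $(Q/\delta)^C$. We pass from $L^2$ to $H^1$ by smoothing.

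Let $\xi$ have a smooth product density $q$ supported in the inner ball, with $\int|\nabla q|\le Q^C$. For $\tau\le1/(2d)$ put $Rv(x)=\E\,v((1-\tau)x+\tau\xi)$. The map $x\mapsto(1-\tau)x+\tau\xi$ sends $\Omega$ into itself with Jacobian $(1-\tau)^d$. Consequently,
\[
\|\nabla Rv\|^2\le(1+2d\tau)\|\nabla v\|^2,\qquad
\|Rv-v\|\le Q^C\tau\|\nabla v\|,\qquad
\|Rv\|_{H^1}\le\frac{Q^C}\tau\|v\|.
\]
The second bound follows by integrating along segments, and the third by moving the derivative onto $q$.

The first two bounds and \eqref{trace} give $\|Ru-u\|_\partial\le Q^C\sqrt\tau$, and then $\LL(Ru)-\LL(u)\le Q^C\sqrt\tau$. By \eqref{energy} and the third bound,
\[
\|RF_0-u\|_{H^1}\le\|Ru-u\|_{H^1}+\|R(F_0-u)\|_{H^1}\le Q^C(\tau^{1/4}+\delta/\tau).
\]
Choose $\tau$ and then $\delta$ to make this at most $\epsilon/2$. The function $RF_0$ is a mean of networks with the architecture of $F_0$ and polynomially bounded $H^1$ norms. Maurey's argument replaces it by an average of $(Q/\epsilon)^C$ of them, which has the same depth.
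\end{proof}

\section{Approximation Error at Limited Depth: Energy Norm}

For $k\ge2$ put $N=2^k$ and $m=2^{9k+3}$. Consider the graph with vertices $(i,a)$, where $0\le i\le k$ and $a\in[m]$, and with all edges between consecutive layers. Attach a variable $y_v$ to each vertex and a variable $z_e$ to each edge. Define
\[
K=\big\{(y,z):\ |y_v|<1\text{ for all }v,\quad |y_v-y_{v'}|<z_e<16m\text{ for all }e=vv'\big\},
\]
and let $f=y_{(0,1)}\,y_{(k,1)}$. The dimension is $d=(k+1)m+km^2$, so $\log\log d$ is of order $\log k$. The polytope has at most $3d$ facets and contains a unit ball.

Our problem is
\begin{equation}\label{hard}
-\Delta u+u=f\ \text{ in }K^M,\qquad\partial_\nu u+\alpha u=0\ \text{ on }\partial K^M,
\end{equation}
with $M=d^{C_1}$ and any $0\le\alpha\le d^{-C_2}$. Here $C_1$ is a large absolute integer and $C_2$ is large in terms of $C_1$. In the coordinates of $K^M$ the source is $M^2x_1x_2$. The problem is admissible of size $d^C$.

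Let $\mathrm{COMP}_k$ be the following task: given permutations $\pi_1,\dots,\pi_k$ of $[N]$ as matrices, decide whether $\pi_k\circ\dots\circ\pi_1$ fixes $1$.

\begin{theorem}\label{thm:energy}
Let $u$ solve \eqref{hard}, with $k$ sufficiently large.
\begin{enumerate}[label=(\arabic*)]
\item Some $F\in\NN(C\log\log d,d^C,d^C)$ satisfies $\|F-u\|_{H^1}\le d^{-2}$.
\item If some $F\in\NN(L,S,2^S)$ satisfies $\|F-u\|\le2d^{-2}$, then $\mathrm{COMP}_k$ has a threshold circuit of depth $CL$ and size $S^C$.
\item Assume Conjecture \ref{conj}. For each $p$ there is $c_p>0$ such that, for all large $k$, every $F\in\NN(c_p\log\log d,\,d^p,\,2^{d^p})$ satisfies $\|F-u\|>2d^{-2}$.
\end{enumerate}
\end{theorem}

The difficulty in (2) is that $F$ is accurate only at most points. Every instance of $\mathrm{COMP}_k$ must therefore be hidden in typical points of $K$.

Under $\mu$ and given $y$, the $z_e$ are independent and uniform on intervals of length at least $1$. The projection of $K$ to the $z$ variables is the cube with side $(0,16m)$. So Lemma \ref{lem:thin} with $\gamma=M^{-1/2}$ applies outside a set of measure $2d\gamma$. Together with Lemma \ref{lem:robin}, this gives
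\begin{equation}\label{uphi}
\|u-\Phi\|\le d^CM^{-1/4},
\end{equation}
where $C$ does not depend on $C_1$.

Call an edge \emph{short} if $z_e\le2$. Other edges put no constraint on the fiber. By a path we mean one vertex from each layer, with the $k$ edges between them. A path is \emph{good} at $(y,z)$ if
\begin{itemize}
\item $|y_v|<1/4$ at its vertices,
\item $1/2<z_e<1$ on its edges, and
\item no other edge meeting it is short.
\end{itemize}
Distinct good paths are disjoint. Let $G\le m$ be their number.

\begin{lemma}\label{lem:signal}
Suppose that $(0,1)$ lies on a good path. If $(k,1)$ lies on the same path, then $\Phi(z)\ge8/m$. Otherwise $\Phi(z)=0$.
\end{lemma}
\begin{proof}
Under the uniform measure on $K_z$, the variables $y_0,\dots,y_k$ on this path are independent of all the others. They are uniform on the set where $|y_i|<1$ and $|y_{i-1}-y_i|<z_i$. This set is symmetric under $y\mapsto-y$, which proves the second claim.

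For the first, let $T_i\phi(s)=\int_{-1}^1\one\{|s-t|<z_i\}\phi(t)\,dt$. This operator preserves odd functions. On them it acts, for $s\in(0,1)$, by
\[
T_i\phi(s)=\int_0^1\big(\one\{|s-t|<z_i\}-\one\{s+t<z_i\}\big)\phi(t)\,dt .
\]
The kernel is nonnegative, and it equals $1$ on $(1/2,1)^2$. With $\phi(t)=t$, the integral of $y_0y_k$ over our set is therefore
\[
2\int_0^1s\,(T_1\cdots T_k\phi)(s)\,ds\ge2\cdot\tfrac14\cdot2^{-k-1}.
\]
The set has volume at most $2^{k+1}$. Hence $\Phi(z)\ge2^{-2k-3}\ge8/m$.
\end{proof}

\begin{lemma}\label{lem:many}
We have $\mu(G\ge N)\ge1/m$.
\end{lemma}
\begin{proof}
Fix a path and let $I$ be the set of edges meeting it, so that $|I|\le2km$. Condition on all variables except those of its vertices and of $I$. The remaining section of $K$ has volume at most $2^{k+1}(16m)^{|I|}$. The part where the path is good is a box of volume $2^{-2k-1}(16m-2)^{|I|-k}$.

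Since $(1-\frac1{8m})^{2m}\ge\frac12$, the path is good with probability at least $\frac14(256m)^{-k}$. There are $m^{k+1}$ paths, so $\E G\ge\frac m4\,256^{-k}=2N$. Now use $\E G\le N+m\,\mu(G\ge N)$.
\end{proof}

For a set $\mathcal P$ of $N$ disjoint paths, let $B_{\mathcal P}\subset K$ be the set where all of them are good. Let $\mathcal P_0$ consist of the straight paths $\{(i,a):0\le i\le k\}$ with $a\in[N]$.

An instance $\pi$ of $\mathrm{COMP}_k$ defines a set $\mathcal P_\pi$ of paths on the same vertices, with edges from $(i-1,a)$ to $(i,\pi_i(a))$. It also defines a permutation $R_\pi$ of the coordinates. For every $i\in[k]$ and $a\in[N]$, the map $R_\pi$ exchanges the $z$ variables of the edges from $(i-1,a)$ to $(i,a)$ and to $(i,\pi_i(a))$.

\begin{lemma}\label{lem:hide}
Let $x$ have density proportional to $1/\binom{G(x)}N$ on $B_{\mathcal P_0}$. Let $\Sigma$ relabel the vertices of each layer by independent uniform permutations, independently of $x$. Then for every $\pi$, the point $\Sigma R_\pi x$ has law $\mu(\,\cdot\mid G\ge N)$.
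\end{lemma}
\begin{proof}
On $B_{\mathcal P_0}$, the $y$ variables of the $N$ paths differ by less than $1/2$, and the exchanged $z$ variables exceed $1/2$. The exchange therefore keeps the point in $K$. Since each $\pi_i$ is a permutation, the short edges at these vertices become exactly those of $\mathcal P_\pi$. The same reasoning applies to the inverse exchange. Thus $R_\pi$ maps $B_{\mathcal P_0}$ onto $B_{\mathcal P_\pi}$. It preserves volume. It does not affect any other good path, so it preserves $G$.

The relabeling $\Sigma$ preserves $K$, volume and $G$, and $\Sigma\mathcal P_\pi$ is uniform among all sets of $N$ disjoint paths. The density of $\Sigma R_\pi x$ at $x'$ therefore vanishes if $G(x')<N$. Otherwise it is proportional to
\[
\#\{\mathcal P:x'\in B_{\mathcal P}\}\Big/\binom{G(x')}N=1.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:energy}]
\emph{Part (2).} Condition $\Sigma$ on fixing $(0,1)$ and $(k,1)$, an event of probability $m^{-2}$. By Lemmas \ref{lem:many} and \ref{lem:hide}, the law of $x'=\Sigma R_\pi x$ is then at most $m^3\mu$. By Lemma \ref{lem:signal}, $\Phi(x')\ge8/m$ if $\pi$ is a positive instance, and $\Phi(x')=0$ otherwise.

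By \eqref{uphi} we have $\|F-\Phi\|\le3d^{-2}\le3m^{-4}$. Chebyshev's inequality gives
\[
\mathbb P\big(|F(x')-\Phi(x')|>2/m\big)\le m^3\cdot\tfrac94m^{-6}<\tfrac14 .
\]
So we may evaluate $F(x')$ to accuracy $1/m$ and compare the result with $4/m$. This decides each instance correctly with probability at least $3/4$.

Take the majority of $CkN^2$ independent trials. There are at most $2^{kN^2}$ instances, so some fixed choice of the pairs $(x,\Sigma)$ is correct on all of them. For a fixed pair, each coordinate of $x'$ depends on at most one value $\pi_i(a)$. Each of its binary digits is then a constant or a disjunction of input bits. Lemma \ref{lem:tocircuit} completes the circuit.

\emph{Part (3).} Consider an instance of the cycle problem on $N/2$ vertices. Moving forward without backtracking is a permutation of its $N$ directed edges, and this permutation is computable in constant depth. Its $(N/4)$th power fixes a given directed edge exactly when there are two cycles.

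Each entry of a product of $k$ permutation matrices is an instance of $\mathrm{COMP}_k$, after fixed transpositions at the two ends. Multiply along a $k$-ary tree of height $\lceil k/\log_2k\rceil$. If a network as in (2) exists with $S=d^p$, this solves the cycle problem with size $N^{Cp}$ and depth $CLk/\log k$. Conjecture \ref{conj} forces $L\ge c_p'\log k$ for some $c_p'>0$.

\emph{Part (1).} Let $U(z)$ be the component of $(0,1)$ in the graph of short edges. Let $Y(z)$ be the set of $y$ in the cube $\{|y_v|<1\}$ that satisfy the constraints of the edges inside $U(z)$. Let $V(z)$ be its relative volume in that cube. Then $\Phi(z)$ is the mean of $f$ over $Y(z)$. This follows from independence if $(k,1)\in U(z)$, and otherwise both means vanish.

Given $y$, edges are short independently, each with probability at most $1/(8m)$. If $|U|>s$, then exploring $s$ vertices of the component examines at most $2ms$ edges and finds at least $s$ short ones. Hence $\mu(|U|>s)\le(e/4)^s$.

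Next fix a vertex set $U_0$, and let $I$ be the set of edges meeting it. Condition on all variables except those of $U_0$ and $I$. The remaining section contains $(-1,1)^{U_0}\times(2,16m)^I$, so its volume is at least $(16m)^{|I|}$. The part where $U=U_0$ and $V\le t$ has volume at most $2^{|U_0|}t\,(16m)^{|I|}\,\mathbb P_0(U=U_0)$. Here $\mathbb P_0$ makes the $z_e$ independent and uniform on $(0,16m)$. Summing over $U_0$ gives
\[
\mu(|U|\le s,\ V\le t)\le2^st .
\]
So there is $s=O(\log d)$ such that $|U|\le s$ and $V\ge d^{-C}$, outside a set of measure $d^{-8}$.

On this event, $\lceil\log_2s\rceil$ Boolean matrix squarings find $U$. Draw $d^C$ uniform points of the cube, and average $f$ over those that lie in $Y(z)$, returning $0$ if there are none. By Chebyshev's inequality and Fubini's theorem, the points can be fixed so that the result approximates $\Phi$ to accuracy $d^{-3}$ in $L^2(\mu)$. Testing a fixed point only compares the $z_e$ with constants. We obtain a comparison circuit in $z$ of size $d^C$ and depth $C\log\log d$.

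Each $z_e$ has density at most $1$. So Lemma \ref{lem:tonet} with $\gamma=d^{-C}$ gives a network $F(z)$ with $\|F-\Phi\|\le3d^{-3}$. Its Lipschitz constant in $z$ is $d^C$, independently of $M$. On $K^M$ we therefore have $|\nabla F|\le d^C/M$.

Finally, test \eqref{hard} with $u$ and use $\langle f-\Phi,\Phi\rangle=0$:
\[
\|\nabla u\|^2\le\langle f-u,u\rangle=\langle f-\Phi,u-\Phi\rangle+\langle\Phi-u,u\rangle\le3\|u-\Phi\| .
\]
By \eqref{uphi}, $\|F-u\|_{H^1}\le d^{-2}$ once $C_1$ is large enough.
\end{proof}

\begin{remark}
The lower bound persists under the standing assumptions of \cite{JLW}. Shrinking the domain by a factor $R=d^C$ and translating puts it inside the unit cube. This multiplies $w$ and $f$ by $R^2$ and $\alpha$ by $R$, and it leaves the normalized $L^2$ error unchanged. In particular one may take $\beta=1$. The reduction uses only the measure of the set $\{|F-\Phi|>2/m\}$. By Lemmas \ref{lem:robin} and \ref{lem:thin}, it thus applies also to smooth convex subdomains sufficiently close to the polytope.
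\end{remark}

\begin{remark}
It is instructive to compare with the Dirichlet condition. For $w=1$ and an independent standard exponential time $\tau$, the Dirichlet solution on $\{\rho<1\}$ is
\[
\E\Big[f(x+B_\tau)\prod_j\one\Big\{c_j\cdot x+\max_{t\le\tau}c_j\cdot B_t<1\Big\}\Big].
\]
For a fixed Brownian path, all the tests on $x$ can be made in parallel. Under reflection, each contact with the boundary changes the rest of the path.
\end{remark}

\section{Approximation Error at Limited Depth: Uniform Norm}

\begin{theorem}\label{thm:uniform}
The following statements are equivalent. In (a) and (b), $S=(Q/\epsilon)^C$, and the constants $L,C$ do not depend on the problem or on $\epsilon\in(0,1)$.
\begin{enumerate}[label=(\alph*)]
\item For every admissible problem with $\alpha=0$ and $g=0$, some $F\in\NN(L,S,S)$ satisfies $\sup_\Omega|F-u|\le\epsilon$.
\item For every admissible problem with $\alpha=0$, $g=0$, $w=1$ and linear $f$, some $F\in\NN(L,S,2^S)$ satisfies $\sup_\Omega|F-u|\le\epsilon$.
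\item $\mathsf P\subseteq\mathsf{TC}^0$.
\end{enumerate}
The same equivalence holds with $\log^CS$ in place of $L$ and $\mathsf{NC}$ in place of $\mathsf{TC}^0$.
\end{theorem}

We will make the fiber mean approximate the value of a linear program. The usual linear program for a Boolean circuit amplifies errors exponentially in the depth, so it cannot be used at polynomial accuracy. The following theorem avoids this.

\begin{lemma}[Goldwasser, Kalai and Rothblum \cite{GKR}]\label{lem:gkr}
Every language in $\mathsf P$ has a public-coin interactive proof whose verifier runs in logarithmic space and polynomial time. The best prover is accepted with probability at least $2/3$ on words in the language, and at most $1/3$ on other words.
\end{lemma}

As usual in this model, the verifier retains past coins and messages only on its work tape. We express the acceptance probability through the configuration graph, as in \cite{Con}.

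\begin{proof}[Proof of Theorem \ref{thm:uniform}]
Proposition \ref{prop:unif} shows that (c) implies (a), and (a) trivially implies (b). Assume (b), and fix a language in $\mathsf P$ and a large input length $q$.

Give the verifier of Lemma \ref{lem:gkr} a clock. Its configurations then form an acyclic graph on $[T]$, where we may assume that $T\ge q$ and $T$ is polynomial in $q$. Let node $1$ be the initial configuration. For $z\in\{0,1\}^q$, let $v_j\in[0,1]$ be the optimal acceptance probability from node $j$. The coins are public, so the prover knows the configuration. Hence $v_j=\max_{\ell\in\mathcal A_j}\ell(v,z)$, where, with $a,b$ the successors of $j$,
\[
\mathcal A_j=\begin{cases}
\{0\}\text{ or }\{1\}&\text{at a terminal node},\\
\{(v_a+v_b)/2\}&\text{at a coin toss},\\
\{v_a,\ v_b\}&\text{when the prover sends a bit},\\
\{v_a+z_i-1,\ v_b-z_i\}&\text{when the verifier reads }z_i .
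\end{cases}
\]
Deterministic steps have $a=b$.

For $\xi\in[0,1]^T$ and $z\in[-1,2]^q$ put
\[
\delta(\xi,z)=\max_{j}\max_{\ell\in\mathcal A_j}\big(\ell(\xi,z)-\xi_j\big)_+,\qquad
h(\xi,z)=1-\frac{\xi_1+T\delta(\xi,z)}{6T}.
\]
Then $0\le\delta\le2$ and $1/2\le h\le1$. Also $h$ is a minimum of at most $2T+1$ affine functions.

Let $z$ be Boolean. At a nonterminal node, each $\ell$ is a convex combination of the successors' coordinates plus a constant. Induction from the terminal nodes thus gives $\xi_1\ge v_1-T\delta$, with equality at $\xi=v$. Therefore
\[
h^*:=\max_\xi h(\xi,z)=1-\frac{v_1}{6T}.
\]

Let $P=36T^2$ and $y=(\xi,t_1,\dots,t_P)$. Define $f=t_1$ and
\[
K=\big\{(y,z):\ \xi\in(0,1)^T,\ z\in(-1,2)^q,\ 0<t_l<h(\xi,z)\text{ for }l\in[P]\big\}.
\]
This polytope has $O(T^3)$ facets and contains a ball of radius $1/4$. The point $y^\circ$ with all coordinates equal to $1/4$ lies in every nonempty fiber. Integrating out the $t_l$ gives
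\[
2\Phi(z)=\frac{\int h^{P+1}d\xi}{\int h^Pd\xi}\le h^* .
\]
The matching lower bound is of the kind used in simulated annealing \cite{KV}. Contract the cube towards a maximizer of $h$. By concavity, for $0\le s<1$,
\[
\int h^{P+1}\ge(1-s)^T\int\big((1-s)h+sh^*\big)^{P+1}.
\]
Differentiating at $s=0$ yields $(P+1+T)\int h^{P+1}\ge(P+1)h^*\int h^P$. So $2\Phi(z)\ge h^*-T/P$. Consequently
\[
\Phi(z)\le\frac12-\frac4{72T}\ \text{ if $z$ is in the language},\qquad
\Phi(z)\ge\frac12-\frac3{72T}\ \text{ otherwise}.
\]

Take $\Omega=K^M$ with $M=d^C$, where $d=T+P+q$. The Neumann problem $-\Delta u+u=f$ on $\Omega$ is admissible of size $d^C$. Lemma \ref{lem:thin} with $\gamma=1/2$ gives $|u(y^\circ/M,Mz)-\Phi(z)|\le d^{-2}$ for Boolean $z$.

Let $F$ be given by (b) with $\epsilon=d^{-2}$. Evaluate $F(y^\circ/M,Mz)$ to accuracy $d^{-2}$ by Lemma \ref{lem:tocircuit}. The total error $3d^{-2}$ is less than $1/(144T)$, so one comparison decides the language. The circuit has polynomial size and depth $CL$. This proves (c), and the polylogarithmic version follows in the same way.
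\end{proof}

By Lemma \ref{lem:robin}, this reduction also applies to Robin problems with $\alpha\le d^{-C}$.

\section{Generalization and Optimization Errors}

We now use deep subnetworks in the training scheme of \cite{JLW}. Fix an admissible problem, $n\ge2$ and $\epsilon\in(0,1)$. Write the network of Theorem \ref{thm:upper} as $\phi_{\theta^*}$, where $\theta\mapsto\phi_\theta$ is its architecture, $\theta^*\in[-S,S]^P$ and $P\le2S^2$. By the chain rule, the map $\theta\mapsto\phi_\theta\in W^{1,\infty}(\Omega)$ and its first two derivatives are bounded by $\Gamma=S^{CS}$ on $[-S-1,S+1]^P$.

Let $f_W=\sum_{s=1}^Ab_s\phi_{\theta_s}$, with $W=(b,\theta_1,\dots,\theta_A)$. Initialize $b=0$, and draw the $\theta_s^0$ independently and uniformly from
\[
\Theta=\{\theta\in[-S,S]^P:\ \|\phi_\theta\|_{W^{1,\infty}(\Omega)}\le S+1\}.
\]
The restriction on the norm is absent from \cite{JLW}. We need it because a deep subnetwork can have an exponentially large gradient. With $r=\epsilon/(2\Gamma)$, the iteration is
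\[
W_{t+1}=\mathrm{proj}_{\mathcal C}\big(W_t-\eta\nabla_W\widehat\LL(f_{W_t})\big),\qquad
\mathcal C=\{\|b\|_1\le1,\ |\theta_s-\theta_s^0|\le r\text{ for all }s\}.
\]
We take
\[
A=\big\lceil(2S\sqrt P/r)^P\log n\big\rceil,\qquad \eta=\frac{\epsilon^2}{A\Gamma^5},\qquad T=\Big\lceil\frac1{\eta\epsilon^2}\Big\rceil .
\]

\begin{lemma}\label{lem:gen}
With probability at least $1-1/n$,
\[
\sup_{W\in\mathcal C}|\LL(f_W)-\widehat\LL(f_W)|\le S^C\sqrt{\log n/n}.
\]
\end{lemma}
\begin{proof}
Since $\|b\|_1\le1$, it suffices to bound $|(a-\widehat a)(\phi_\theta,\phi_{\theta'})|$ and $|(\ell-\widehat\ell)(\phi_\theta)|$ for $\theta,\theta'$ within $r$ of $\Theta$. By \eqref{trace}, the sampled terms are bounded by $S^C$. This parameter set has a $1/(n\Gamma)$-net of logarithmic cardinality at most $S^C\log n$. Passing to the net changes each quantity by at most $S^C/n$. Hoeffding's inequality and a union bound finish the proof.
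\end{proof}

\begin{lemma}\label{lem:opt}
With probability at least $1-1/n$, there is $\overline W\in\mathcal C$ such that $\|f_{\overline W}-u\|_{H^1}\le3\epsilon$ and $\widehat\LL(f_{W_T})\le\widehat\LL(f_{\overline W})+\epsilon^2$.
\end{lemma}
\begin{proof}
The points of $[-S,S]^P$ within $r$ of $\theta^*$ lie in $\Theta$, and they contain a cube of side $r/\sqrt P$. By the choice of $A$, some $\theta_s^0$ is among them with probability at least $1-1/n$. Let $\overline W_t$ be $W_t$ with $b_t$ replaced by the unit vector $e_s$. Then $|\theta_s^t-\theta^*|\le2r$, so $\|f_{\overline W_t}-u\|_{H^1}\le3\epsilon$ for every $t$.

On $\mathcal C$, the norm of the Hessian of $W\mapsto\widehat\LL(f_W)$ and the squared norm of its gradient are at most $A\Gamma^5$. Hence the loss does not increase along the iteration. The loss is convex in $b$, and the projection acts on $b$ separately and is nonexpansive. Therefore
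\[
\widehat\LL(f_{W_t})-\widehat\LL(f_{\overline W_t})\le\frac{|b_t-e_s|^2-|b_{t+1}-e_s|^2}{2\eta}+\frac{\epsilon^2}2 .
\]
Average over $t<T$, and let $\overline W$ be the $\overline W_t$ with the largest discrete loss.
\end{proof}

\section{Convergence Rate of DRM}

\begin{theorem}\label{thm:rate}
\begin{enumerate}[label=(\arabic*)]
\item There are constants $C,c>0$ with the following property. For every admissible problem, run the scheme of Section 7 with $\epsilon=n^{-c}$. The subnetworks have size and parameters at most $(Qn)^C$, and with probability at least $1-2/n$,
\[
\|f_{W_T}-u\|_{H^1}\le Q^Cn^{-c}.
\]
\item Assume Conjecture \ref{conj}, and fix $L$ and $p$. Let $F$ be a sum of any number of subnetworks of depth $L$. Suppose that each has at most $d^p$ neurons before its last hidden layer, that the inner parameters are bounded by $2^{d^p}$, and that the whole output layer has $\ell^1$ norm at most $d^p$. Then for all large $k$, the solution of \eqref{hard} satisfies $\|F-u\|>d^{-2}$.
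\end{enumerate}
\end{theorem}

\begin{remark}
For problem \eqref{hard}, the bound in (1) falls below $d^{-2}$ at a polynomial sample size. So, under the conjecture, no bound of that form holds at any fixed depth if the subnetwork size and the parameter constraints are polynomial in $Q$ and $n$. This is true for every degree of overparameterization, every initialization and every optimizer.
\end{remark}

\begin{proof}
By Lemmas \ref{lem:gen} and \ref{lem:opt} and by \eqref{energy},
\[
\|f_{W_T}-u\|_{H^1}^2\le Q^C\big(\epsilon^2+(Q/\epsilon)^C\sqrt{\log n/n}\big).
\]
This gives (1) for small enough $c$.

In (2), $F$ is a linear combination of the constant $1$ and of neurons in the last hidden layers. These are all bounded by $1$, and the coefficients have $\ell^1$ norm at most $d^p$. By Maurey's argument, a combination of $\lceil d^{2p+4}\rceil$ of them lies within $d^{-2}$ of $F$ in $L^2(\mu)$. That combination is a network of depth $L$ and polynomial size, so Theorem \ref{thm:energy}(3) applies to it.
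\end{proof}

\section{Conclusion}

On convex polytopes, deep tanh networks approximate the solutions of Neumann and Robin problems without the curse of dimensionality. Networks of bounded depth do not, subject to the cycle conjecture in the energy norm and to $\mathsf P\not\subseteq\mathsf{TC}^0$ in the uniform norm. An unconditional proof of either lower bound would separate $\mathsf P$ from $\mathsf{TC}^0$.

Three questions remain open. First, the order $\log\log d$ is sharp for our example, but over all convex polytopes we know only a polynomial upper bound on the depth in $H^1$. Second, our hard domains have polynomially large aspect ratios, and we do not know what happens on well-rounded domains. Third, Theorem \ref{thm:rate}(1) is a statement about sample size. Its number of subnetworks and its number of iterations are exponential, and it does not provide an efficient training algorithm.

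\begin{thebibliography}{99}
\small
\bibitem{AD} G. Acosta and R. Dur\'an. An optimal Poincar\'e inequality in $L^1$ for convex domains. \emph{Proc. Amer. Math. Soc.} 132, 2004.
\bibitem{Adl} L. Adleman. Two theorems on random polynomial time. \emph{FOCS}, 1978.
\bibitem{Bar} A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory} 39, 1993.
\bibitem{BH} R. Bass and P. Hsu. The semimartingale structure of reflecting Brownian motion. \emph{Proc. Amer. Math. Soc.} 108, 1990.
\bibitem{Bez} L. Beznea, I. C\^impean, O. Lupa\c{s}cu-Stamate, I. Popescu and A. Zarnescu. From Monte Carlo to neural networks approximations of boundary value problems. arXiv:2209.01432.
\bibitem{BEL} S. Bubeck, R. Eldan and J. Lehec. Sampling from a log-concave distribution with projected Langevin Monte Carlo. \emph{Discrete Comput. Geom.} 59, 2018.
\bibitem{CH} Z. Chen and L. Huang. Barron space representations for elliptic PDEs with homogeneous boundary conditions. arXiv:2508.07559.
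\bibitem{CLL} Z. Chen, J. Lu and Y. Lu. On the representation of solutions to elliptic PDEs in Barron spaces. arXiv:2106.07539.
\bibitem{Con} A. Condon. Space-bounded probabilistic game automata. \emph{J. ACM} 38, 1991.
\bibitem{DK} S. Drews and M. Kohler. Analysis of the expected $L_2$ error of an over-parametrized deep neural network estimate learned by gradient descent without regularization. Preprint, 2023.
\bibitem{EW} W. E and S. Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. arXiv:2012.01484.
\bibitem{EY} W. E and B. Yu. The deep Ritz method. \emph{Commun. Math. Stat.} 6, 2018.
\bibitem{ES} R. Eldan and O. Shamir. The power of depth for feedforward neural networks. \emph{COLT}, 2016.
\bibitem{GKU} M. Ghaffari, F. Kuhn and J. Uitto. Conditional hardness results for massively parallel computation from distributed lower bounds. \emph{FOCS}, 2019.
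\bibitem{GKR} S. Goldwasser, Y. Kalai and G. Rothblum. Delegating computation: interactive proofs for muggles. \emph{J. ACM} 62, 2015.
\bibitem{GH} P. Grohs and L. Herrmann. Deep neural network approximation for high-dimensional elliptic PDEs with boundary conditions. arXiv:2007.05384.
\bibitem{HR} J. Hale and G. Raugel. Reaction-diffusion equation on thin domains. \emph{J. Math. Pures Appl.} 71, 1992.
\bibitem{HAB} W. Hesse, E. Allender and D. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. System Sci.} 65, 2002.
\bibitem{JLW} Y. Jiao, Y. Lai and Y. Wang. Error analysis of three-layer neural network trained with PGD for deep Ritz method. arXiv preprint, May 2024.
\bibitem{JLWYZ} Y. Jiao, R. Li, P. Wu, J. Z. Yang and P. Zhang. DRM revisited: a complete error analysis. arXiv:2407.09032.
\bibitem{KV} A. Kalai and S. Vempala. Simulated annealing for convex optimization. \emph{Math. Oper. Res.} 31, 2006.
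\bibitem{Kil} J. Kilian. Founding cryptography on oblivious transfer. \emph{STOC}, 1988.
\bibitem{KK} K. Kleinberg and T. Kruse. Walk-on-spheres Monte Carlo and deep neural network approximations of elliptic PDEs with drift and killing. arXiv:2608.09494.
\bibitem{KTK} M. Kozlov, S. Tarasov and L. Khachiyan. The polynomial solvability of convex quadratic programming. \emph{USSR Comput. Math. Math. Phys.} 20, 1980.
\bibitem{LY} P. Li and S.-T. Yau. On the parabolic kernel of the Schr\"odinger operator. \emph{Acta Math.} 156, 1986.
\bibitem{LLW} J. Lu, Y. Lu and M. Wang. A priori generalization analysis of the deep Ritz method for solving high dimensional elliptic equations. arXiv:2101.01708.
\bibitem{LCLYB} Y. Lu, H. Chen, J. Lu, L. Ying and J. Blanchet. Machine learning for elliptic PDEs: fast rate generalization bound, neural scaling law and minimax optimality. arXiv:2110.06897.
\bibitem{MSS} W. Maass, G. Schnitger and E. Sontag. On the computational power of sigmoid versus Boolean threshold circuits. \emph{FOCS}, 1991.
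\bibitem{RVW} T. Roughgarden, S. Vassilvitskii and J. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). \emph{J. ACM} 65, 2018.
\bibitem{Saf} I. Safran. Every layer counts: an exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877.
\bibitem{SHT} C. Sanford, D. Hsu and M. Telgarsky. Transformers, parallel computation, and logarithmic depth. arXiv:2402.09268.
\bibitem{Tan} H. Tanaka. Stochastic differential equations with reflecting boundary condition in convex regions. \emph{Hiroshima Math. J.} 9, 1979.
\bibitem{VRPS} G. Vardi, D. Reichman, T. Pitassi and O. Shamir. Size and depth separation in approximating benign functions with neural networks. \emph{COLT}, 2021.
\bibitem{Woj} S. Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the deep Ritz method. arXiv:2607.25100.
\end{thebibliography}

\end{document}
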